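# Finish One Model at a Time: Optimal Mixtures of Generative Models under Subscription Fees

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture of generative models can score better than each of its components, but access to a model is often billed by time. Rezaei, Farnia and Li introduced a mixture bandit in which each model charges a fee per round until it is cancelled, and took an $\ell_0$-penalized loss as its long-run optimum. We ask in what order the models should be used, and what learning costs when models are given up along the way. We show that the true optimum penalizes a weighted completion time, which for equal fees is the guesswork of the mixture weights. With $m$ models, it can be smaller than the $\ell_0$ target by a factor of order $m$. For every fee vector with sum $\Lambda$, we prove that the minimax regret per round over $T$ rounds is $\Theta(\min\{1,\sqrt{m/T}+(m\Lambda/T)^{1/3}\})$. On generic instances with positive fees, we determine the local minimax regret to first order: it is $C^*/\sqrt T$, where $C^*$ is given by an isotonic regression of explicit variances. The optimal algorithm takes about $\sqrt T$ preview samples from the later models before cancelling each earlier one.

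## 1 Introduction

Suppose we want $T$ diverse samples of good quality and have access to $m$ generative models. Rezaei et al. (2025) showed that drawing from a mixture can be better than drawing from the best model, and gave bandit algorithms that learn the weights. In an appendix, they add a fee $\lambda$ that each model charges in every round until the user unsubscribes. Writing $L(\alpha)$ for the loss of the mixture with weights $\alpha$, they take

$$V_0=\min_\alpha\{L(\alpha)+\lambda\|\alpha\|_0\}$$

as the long-run optimal cost. They propose a backward-elimination algorithm for this target, without a guarantee.

However, the score of a collection of samples does not depend on the order in which they were generated, while the bill does. We can take everything we need from one model, cancel it, and move to the next. This raises a question: *what is the best way to schedule a mixture, and how well can it be learned?*

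Scheduling and learning conflict. The right number of samples from the first model depends on the distributions of the later models. Sampling those models early postpones the first cancellation, and a wrong number cannot be corrected afterwards.

### 1.1 Learning to Schedule a Mixture

We solve this problem for the quadratic losses of Rezaei et al., allowing each model its own fee. The contributions are:

- Identifying the optimal long-run cost, which replaces $V_0$ (Theorem 1).
- Determining the minimax regret up to absolute constants, for every horizon and fee vector (Theorems 2 and 3). The fees matter only through their sum. For some fee vectors, learning a mixture is harder than learning a best arm by a power of $m$.
- Determining the exact local minimax constant on generic instances, with an algorithm that attains it (Theorem 4).

## 2 Related Work

**Online Selection of Mixtures.** Without fees, Rezaei et al. (2025) prove regret $O(\sqrt{m\log T/T})$ per round. Dibaei Nia and Farnia (2026) analyze a greedy variant, also without fees. Earlier, Agrawal and Devanur (2014) and Berthet and Perchet (2017) studied convex objectives of the whole history. In a related feedback model, the latter obtain $O(\log^2T/T)$ for strongly convex losses with an interior optimum. Fees make the limiting objective nonconvex and the cost dependent on order, so these results do not apply. We know of no earlier regret bound for the subscription problem.

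**Scheduling and Costs of Keeping Arms.** Our offline solution uses the rule of Smith (1956). The closest learning result is by Lee and Vojnovic (2021), who schedule jobs with unknown holding costs. They follow a learning phase by a nonpreemptive schedule and obtain a regret exponent of $2/3$. Our first algorithm has the same outline, but here the holding costs are known and the job lengths must be chosen. Forand (2015) studies a Bayesian two-armed problem with maintenance costs, and Farias and Madan (2011) study Bayesian bandits with irrevocable discarding. *A Few Experts Suffice* (2026) limits the number of subscriptions in prediction with experts, whereas we bill their duration.

**Techniques.** Our exploration bonus adapts the idea of MOSS (Audibert and Bubeck, 2009). Our local lower bound uses the van Trees method (Gill and Levit, 1995). Keskin and Zeevi (2014) apply it to regret, and *Information-Exploration Trade-off Under Identification* (2026) uses it for sharp regret constants. The order-constrained program defining $C^*$ also occurs in lot sizing (Maxwell and Muckstadt, 1985).

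## 3 Preliminaries

### 3.1 Quadratic Losses

Let $\kappa(x,x')=\langle\phi(x),\phi(x')\rangle$, where $\phi$ is a measurable map into a separable Hilbert space with $\|\phi\|\le1$. Let $f$ be measurable with $|f|\le1$. The loss of a distribution $P$ is

$$L(P)=\|\mathbb E_P\phi\|^2+\mathbb E_Pf.$$

Up to scaling, this covers the reciprocal of the Rényi kernel entropy (RKE) mode count, the squared maximum mean discrepancy (MMD), and their combinations with linear quality scores.

An *instance* is a tuple $\mathbf P=(P_1,\dots,P_m)$ of distributions, also called arms. Put $\mu_i=\mathbb E_{P_i}\phi$, $f_i=\mathbb E_{P_i}f$ and $\mu(\alpha)=\sum_i\alpha_i\mu_i$. For a probability vector $\alpha$,

$$L(\alpha)=\|\mu(\alpha)\|^2+\sum_i\alpha_if_i.$$

### 3.2 Subscription Fees

Arm $i$ has fee $\lambda_i\in[0,1]$, and $\Lambda=\sum_i\lambda_i$. The learner knows $\kappa$, $f$, the fees and $T$, and starts subscribed to all arms. In each round it draws one sample from a subscribed arm. It may cancel arms before the first round or after any round, and cancellations are final.

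Let $\tau_i\le T$ be the number of rounds for which arm $i$ is subscribed, and let $\hat P^{(T)}$ be the empirical distribution of all $T$ samples. The cost is

$$J_T=L(\hat P^{(T)})+\frac1T\sum_i\lambda_i\tau_i.$$

We write $N_i(t)$ for the number of pulls of arm $i$ up to time $t$, with $N_i=N_i(T)$ and $\hat\alpha_i=N_i/T$.

Final cancellation is what Rezaei et al. describe and what their algorithm does. Their displayed objective takes $\tau_i$ to be the time of the last pull, which also lets a learner return to an arm by paying the arrears. We call this *last-pull billing* and treat it in Proposition 5.

## 4 Optimal Mixtures under Subscription Fees

Serving the weights $\alpha$ one arm at a time in an order $\pi$ incurs the average fee

$$G_\pi(\alpha)=\sum_i\lambda_i\sum_{j\preceq_\pi i}\alpha_j.$$

Each pair of distinct arms contributes either $\lambda_i\alpha_j$ or $\lambda_j\alpha_i$. *Smith's order*, by increasing $\alpha_i/\lambda_i$ with free arms last, takes the smaller term for every pair. Hence

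$$G(\alpha):=\min_\pi G_\pi(\alpha)=\sum_i\lambda_i\alpha_i+\sum_{i<j}\min\{\lambda_i\alpha_j,\lambda_j\alpha_i\}.$$

This function is concave and positively homogeneous. For equal fees it is $\lambda\sum_kk\,\alpha_{(k)}$, where $\alpha_{(1)}\ge\alpha_{(2)}\ge\cdots$. That sum is the *guesswork* of $\alpha$ (Massey, 1994). Define

$$F_\pi=L+G_\pi,\qquad F=L+G,\qquad V=\min_\alpha F(\alpha).$$

**Theorem 1.** *Every policy, even one that knows the instance, has $\mathbb EJ_T\ge V-2/\sqrt T$. Some policy that knows the instance has $\mathbb EJ_T\le V+1/T$.*

The proof is in Appendix 8.1. For equal positive fees, $G(\alpha)\le\lambda(\|\alpha\|_0+1)/2$. Thus $V<V_0$ whenever an $\ell_0$-optimal mixture uses more than one model. We measure the regret per round by

$$R_T=\mathbb EJ_T-V.$$

## 5 Online Scheduling of Optimal Mixtures

### 5.1 Worst-Case Regret: Optimism, then Scheduling

Let $\hat L$ be $L$ computed from the current empirical means, taken to be zero for unsampled arms.

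> **Algorithm 1.**
> 1. If $T<m\max\{1,\Lambda\}$, keep one arm and use it throughout. Otherwise set $t_0=\min\{T,\lceil m^{1/3}(T/\Lambda)^{2/3}\rceil\}$, with $t_0=T$ if $\Lambda=0$. Put $n_0=t_0/m$ and $\beta(n)=3n_0^{1/4}(n+1)^{-3/4}$.
> 2. In each round $t\le t_0$, pull an arm drawn from a minimizer $\alpha^{(t)}$ of $\hat L(\alpha)+G(\alpha)-\sum_i\alpha_i\beta(N_i(t-1))$.
> 3. Choose $\tilde\alpha$ uniformly from $\alpha^{(1)},\dots,\alpha^{(t_0)}$. Draw counts from $\mathrm{Multinomial}(T-t_0,\tilde\alpha)$. Serve them in Smith's order, cancelling each arm when it is finished.

**Theorem 2.** *There is an absolute constant $C$ such that, on every instance, Algorithm 1 satisfies*

$$R_T\le C\min\Big\{1,\ \sqrt{m/T}+(m\Lambda/T)^{1/3}\Big\}.$$

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For every $m\ge2$, $T\ge1$ and fee vector, there are $\kappa$ and $f$ for which every policy has, on some instance,*

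$$R_T\ge c\min\Big\{1,\ \sqrt{m/T}+(m\Lambda/T)^{1/3}\Big\}.$$

The proofs are in Appendices 8.2 and 8.3. For equal fees, the fee term is $(\lambda m^2/T)^{1/3}$.

Without fees, linear losses ($\kappa=0$) already give the worst-case rate. With fees, they need not. Suppose that $\lfloor\sqrt m\rfloor$ arms have fee $1$, the others are free, and $T\ge m^{3/2}$. For a linear loss, test the arms in turn with $n$ pulls each, paid arms first. Among the tested arms, keep only the one with the lowest estimate of $f_i+\lambda_i$. This gives regret $O(mn/T+\sqrt{\log m/n})$, which optimizes to $O((m\log m/T)^{1/3})$.

For the same fees, Theorem 3 gives $\Omega((m^{3/2}/T)^{1/3})$. The reason is that a paid model may be useful only in combination with a free model that has not yet been tested.

### 5.2 The Exact Local Regret: Preview, then Cancel

In this subsection all fees are positive. Call an instance *regular* if $F$ has a unique minimizer $\alpha^*$ and the one-sided derivative of $F$ at $\alpha^*$ towards each unused arm is positive. For fixed $(\mu_i)$, Lebesgue-almost every $(f_i)$ is regular (Lemma 1).

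Label the used arms $1,\dots,s$ in Smith's order. By Lemma 1, this order is strict and $\mu_1,\dots,\mu_s$ are affinely independent. The optimal weights on $[s]$ are determined by $\sum_j\alpha_j=1$ and

$$2\langle\mu(\alpha),\mu_j\rangle+f_j+(\lambda_j+\dots+\lambda_s)\quad\text{is the same for all }j\in[s].\tag{1}$$

For $k<s$, let $u_k$ be the unit vector pointing perpendicularly from the affine hull of $\mu_{k+1},\dots,\mu_s$ towards $\mu_k$. Write $u_k=\sum_{j\le s}w_{kj}\mu_j$, where $\sum_jw_{kj}=0$ and $w_{kj}=0$ for $j<k$. Define

$$h_{kj}(x)=\alpha_j^*\langle u_k,\phi(x)\rangle+w_{kj}\Big(\langle\mu(\alpha^*),\phi(x)\rangle+\tfrac12f(x)\Big),\qquad\sigma_{kj}^2=\mathrm{Var}_{P_j}(h_{kj}).$$

We will show that taking $n$ samples of a later arm $j$ before cancelling arm $k$ costs $\lambda_kn/T$ in fees and leaves an excess loss of about $\sigma_{kj}^2/n$. Samples accumulate, so $n$ must be nondecreasing in $k$. This leads to

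$$C^*=\sum_{j=2}^s\ \inf_{0<\nu_1\le\dots\le\nu_{j-1}}\ \sum_{k<j}\Big(\lambda_k\nu_k+\frac{\sigma_{kj}^2}{\nu_k}\Big)=2\sum_{k<j\le s}\lambda_k\sqrt{\rho_{kj}}.\tag{2}$$

Here $(\rho_{kj})_{k<j}$ is the isotonic regression of $(\sigma_{kj}^2/\lambda_k)_{k<j}$ with weights $\lambda_k$, that is, its nondecreasing weighted least-squares fit.

> **Algorithm 2.**
> 1. Pull every arm $\lceil\log^2T\rceil$ times. For the resulting empirical instance, compute the used arms, their order, and the values $\hat\rho_{kj}$. Cancel the other arms. Call all later samples *fresh*.
> 2. Set $n_{kj}=\lceil(\sqrt{\hat\rho_{kj}}+(\log T)^{-1/8})\sqrt T\rceil$ for $j>k$, and $n_{kj}=\lceil T^{3/4}\rceil$ for $j\le k$.
> 3. For $k=1,\dots,s-1$:
>    - Pull each arm $j\in\{k,\dots,s\}$ until it has $n_{kj}$ fresh samples.
>    - Estimate $(\mu_j,f_j)$ for every $j\le s$ from its first $n_{kj}$ fresh samples.
>    - Keeping $\alpha_1,\dots,\alpha_{k-1}$ fixed, solve the estimated equations (1) for $j=k,\dots,s$, with total weight one. Fix the resulting $\alpha_k$.
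>    - Pull arm $k$ until it has $\lfloor\alpha_kT\rfloor$ pulls in total, and cancel it.
> 4. Use arm $s$ for the remaining rounds.
>
> If an instruction is undefined or infeasible, finish with any subscribed arm.

**Theorem 4.** *Let $\mathbf P$ be regular, and let $\mathcal B_r$ be the set of instances whose arms are within total variation distance $r$ of those of $\mathbf P$. Then*

$$\lim_{r\to0}\ \liminf_{T\to\infty}\ \inf_{\text{policies}}\ \sup_{\mathcal B_r}\sqrt T\,R_T\ \ge\ C^*(\mathbf P),$$

*and Algorithm 2, which does not know $\mathbf P$, satisfies*

$$\lim_{r\to0}\ \limsup_{T\to\infty}\ \sup_{\mathcal B_r}\sqrt T\,R_T\ \le\ C^*(\mathbf P).$$

*If $s=1$, Algorithm 2 has $R_T=O(\log^2T/T)$.*

The proof is in Appendix 8.4. If the optimum mixes models and some $\sigma_{kj}$ with $k<j$ is nonzero, then even a small fixed fee rules out rates faster than $T^{-1/2}$.

The rates for the original equal-fee problem do not depend on the billing convention. The following is proved in Appendix 8.5.

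**Proposition 5.** *Under last-pull billing, Theorems 1 and 2 and the upper bounds of Theorem 4 hold unchanged. Theorem 3 holds for equal fees. The lower bound of Theorem 4 holds with $C^*$ replaced by $c\max_{k<j\le s}\sigma_{kj}\sqrt{\lambda_k}$ (zero if $s=1$), for an absolute $c>0$.*

## 6 Worked Examples

All three examples use $\kappa(x,x')=\mathbf 1\{x=x'\}$ and equal fees $\lambda$.

**More models at a lower cost.** Let the arms be distinct point masses, with $f=0$ and $m\ge3/\sqrt\lambda$. The sorted optimal weights form an arithmetic progression, $\alpha_{(k)}=(b-\lambda k)_+/2$, where $b$ normalizes the sum. As $\lambda\to0$, this uses about $2/\sqrt\lambda$ models and costs $V\sim\frac43\sqrt\lambda$. The $\ell_0$ solution uses about half as many and costs $V_0\sim2\sqrt\lambda$.

**A gap of order $m$.** Let $P_i=\delta_i$ for $i=0,\dots,n$, with $n\ge2$ and $\lambda=n^{-4}$. Let $L$ be the squared MMD to $Q=(1-1/n,n^{-2},\dots,n^{-2})$. Then $V\le G(Q)\le2\lambda$. In $V_0$, each small atom costs at least $\lambda$, either as a fee or as loss. Hence $V_0/V\ge(m-1)/2$. The ratio is at most $m$ for every nonnegative loss, because $G\ge\lambda$.

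**The constant for two models.** Let $f=0$ and let $P_1,P_2$ be discrete with disjoint supports. Put $a=\sum_xP_1(x)^2$ and $b=\sum_xP_2(x)^2$, and suppose $a>b>\lambda/2$. The instance is regular, the less diverse model $1$ goes first, and

$$C^*=\frac{4(a+\lambda/2)}{(a+b)^{3/2}}\sqrt{\lambda\,\mathrm{Var}_{X\sim P_2}\big(P_2(X)\big)}.$$

## 7 Conclusion and Limitations

Under subscription fees, a mixture should be served one model at a time, with short previews of the later models. We determined the optimal cost, the minimax regret and the exact local regret of this problem.

Both algorithms need the horizon. Both also minimize a nonconvex function. This can be done by solving one convex quadratic program per order, and we do not claim running time polynomial in $m$. Theorem 4 is asymptotic, its algorithm differs from the minimax one, and we report no experiments. Under last-pull billing, the exact local constant and the minimax rate for unequal fees remain open.

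## References

- S. Agrawal and N. Devanur. Bandits with concave rewards and convex knapsacks. EC, 2014.
- J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.
- Q. Berthet and V. Perchet. Fast rates for bandit optimization with upper-confidence Frank-Wolfe. arXiv:1702.06917, 2017.
- B. Dibaei Nia and F. Farnia. Mixture-Greedy for online generative model selection. arXiv:2603.21716, 2026.
- V. Farias and R. Madan. The irrevocable multiarmed bandit problem. *Operations Research*, 2011.
- J. G. Forand. Keeping your options open. *Journal of Economic Dynamics and Control*, 2015.
- R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér-Rao bound. *Bernoulli*, 1995.
- N. B. Keskin and A. Zeevi. Dynamic pricing with an unknown demand model. *Operations Research*, 2014.
- D. Lee and M. Vojnovic. Scheduling jobs with stochastic holding costs. arXiv:2105.13655, 2021.
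- J. Massey. Guessing and entropy. ISIT, 1994.
- W. Maxwell and J. Muckstadt. Establishing consistent and realistic reorder intervals in production-distribution systems. *Operations Research*, 1985.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.
- P. Rezaei, F. Farnia and C. T. Li. Be more diverse than the most diverse: Optimal mixtures of generative models via Mixture-UCB bandit algorithms. ICLR, 2025. arXiv:2412.17622.
- W. Smith. Various optimizers for single-stage production. *Naval Research Logistics Quarterly*, 1956.
- *A Few Experts Suffice: Near-Optimal (Private) Online Learning with Limited Subscriptions.* arXiv:2612.28113, 2026.
- *Information-Exploration Trade-off Under Identification: Sharp Regret Constants and Probe-Variance Caps.* arXiv:2612.11287, 2026.

## 8 Appendix

We regard each arm as an infinite i.i.d. sequence that is revealed in order. We use the following inequality of Pinelis (1994). If $S_n$ are the partial sums of independent centered vectors of norm at most $B$ in a separable Hilbert space, then

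$$\mathbb P\Big(\max_{n\le N}\|S_n\|\ge u\Big)\le2e^{-u^2/(2NB^2)}.\tag{3}$$

### 8.1 Proof of Theorem 1

Let $\pi$ be a random order that sorts the arms by $\tau_i$. We have $\tau_i=\sum_jN_j(\tau_i)$, and $N_j(\tau_i)=N_j$ for $j\preceq_\pi i$. Therefore

$$W:=L(\hat\alpha)+\frac1T\sum_i\lambda_i\tau_i-V=F_\pi(\hat\alpha)-V+\frac1T\sum_{i\prec_\pi j}\lambda_iN_j(\tau_i)\ \ge\ 0.\tag{4}$$

Let $M=\mathbb E_{\hat P^{(T)}}\phi-\mu(\hat\alpha)$. This is an average of $T$ martingale differences, so $\mathbb EM=0$ and $\mathbb E\|M\|^2\le1/T$. The corresponding difference for $f$ also has mean zero. For every deterministic vector $u$, it follows that

$$R_T=\mathbb EW+2\mathbb E\langle\mu(\hat\alpha)-u,M\rangle+\mathbb E\|M\|^2.\tag{5}$$

Taking $u=0$ gives $R_T\ge-2/\sqrt T$.

For the upper bound, draw counts from $\mathrm{Multinomial}(T,\alpha^*)$, where $\alpha^*$ minimizes $F$, and serve them in Smith's order. The empirical distribution has the same law as under i.i.d. sampling from the mixture. Its expected loss is thus at most $L(\alpha^*)+1/T$. The expected fee is $\mathbb EG(\hat\alpha)\le G(\alpha^*)$ by concavity. ∎

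### 8.2 Proof of Theorem 2

Using one arm has regret at most $4$, which settles the case $T<m\max\{1,\Lambda\}$. Otherwise $n_0\ge1$. Put $\varepsilon=n_0^{-1/2}$ and

$$e_{i,n}=2\|\hat\mu_{i,n}-\mu_i\|+|\hat f_{i,n}-f_i|,$$

where the estimates use the first $n$ samples of arm $i$. With sample counts $n_i$, we have $|\hat L(\alpha)-L(\alpha)|\le\sum_i\alpha_ie_{i,n_i}$ for all $\alpha$.

By (3), the maximum of $e_{i,n}$ over $2^l\le n<2^{l+1}$ has fourth moment at most $C4^{-l}$. Let $Z_i=\sup_{n\ge0}(e_{i,n}-\beta(n))_+$. Using $e_{i,0}\le3\le\beta(0)$ and $(y-b)_+\le y^4/b^3$, we get

$$\mathbb EZ_i\le C\sum_{2^l\le n_0}n_0^{-3/4}2^{l/4}+C\sum_{2^l>n_0}2^{-l/2}\le C\varepsilon.$$

Comparing $\alpha^{(t)}$ with a minimizer $\alpha^*$ of $F$ gives

$$F(\alpha^{(t)})-V\le\sum_i\alpha_i^*Z_i+\sum_i\alpha_i^{(t)}\big(e_{i,N_i(t-1)}+\beta(N_i(t-1))\big).$$

Since the arm is drawn from $\alpha^{(t)}$, the last term summed over $t\le t_0$ has the same expectation as $\sum_i\sum_{n<N_i(t_0)}(e_{i,n}+\beta(n))$. By concavity, the bonuses contribute at most $12n_0^{1/4}\sum_iN_i(t_0)^{1/4}\le12t_0\varepsilon$. The errors contribute at most

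$$t_0\varepsilon+\sum_i\sum_{n\ge0}\mathbb E(e_{i,n}-\varepsilon)_+\le t_0\varepsilon+Cm\Big(1+\sum_{1\le n\le n_0}n^{-1/2}+\sum_{n>n_0}n^{-2}\varepsilon^{-3}\Big)\le Ct_0\varepsilon.$$

Hence $\mathbb EF(\tilde\alpha)\le V+C\varepsilon$.

To compute the loss, we may regard the last $T-t_0$ samples as i.i.d. from the mixture $\tilde\alpha$. Let $\bar\alpha=T^{-1}\big(\sum_{t\le t_0}\alpha^{(t)}+(T-t_0)\tilde\alpha\big)$. The martingale argument behind (5), followed by convexity of $L$, gives

$$\mathbb EL(\hat P^{(T)})\le\mathbb EL(\bar\alpha)+3/\sqrt T\le\mathbb EL(\tilde\alpha)+3/\sqrt T.$$

By concavity of $G$, the expected fee is at most $\Lambda t_0/T+\mathbb EG(\tilde\alpha)$. Thus $R_T\le C\sqrt{m/t_0}+\Lambda t_0/T$, and substituting $t_0$ proves the theorem. ∎

### 8.3 Proof of Theorem 3

Sort the fees so that $\lambda_1\ge\dots\ge\lambda_m$. A sample of arm $i$ is a pair $(i,y)$ with $y\in\{-1,1\}$. We take $f(i,y)=y$ and $\phi(i,y)=\mu_i$, so that $M=0$ and $R_T=\mathbb EW$. Writing $f_i=\frac34-\lambda_i+d_i$, we have

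$$W+V=\tfrac34+\|\mu(\hat\alpha)\|^2+\sum_id_i\hat\alpha_i+\frac1T\sum_{i\ne j}\lambda_iN_j(\tau_i).\tag{6}$$

Each unordered pair $\{i,j\}$ contributes at least $\min\{\lambda_i\hat\alpha_j,\lambda_j\hat\alpha_i\}$ to the last term.

Fix $0<\varepsilon\le1/2000$ and $n=\lfloor\varepsilon^{-2}/1600\rfloor$. We give two constructions. Each has a base instance and a set of *candidate* arms. For a candidate $j$, instance $j$ is obtained by lowering $d_j$ by $4\varepsilon$. All means $f_i$ lie in $[-0.8,0.8]$, and we will check two properties:

(i) In the base instance, $V=3/4$ and $W\ge\varepsilon(1-\hat\alpha_1)$.

(ii) In instance $j$, $W\ge\varepsilon/2$ on an event $E_j$ that depends on arm $j$ only through its first $n$ samples.

One sample of arm $j$ has Kullback-Leibler divergence at most $(4\varepsilon)^2/0.36$ between the two instances. Pinsker's inequality then gives $|\mathbb P_0(E_j)-\mathbb P_j(E_j)|\le1/8$, where $\mathbb P_0$ refers to the base instance.

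Suppose the regret is below $\varepsilon/800$ on all these instances, and let $D=\{\hat\alpha_1\ge0.99\}$. Then (i) gives $\mathbb P_0(D)\ge7/8$, and (ii) gives $\mathbb P_0(E_j)\le1/4$. So

$$\mathbb P_0(D\setminus E_j)\ge5/8\quad\text{for every candidate }j.\tag{7}$$

**Linear construction.** Take all $\mu_i=0$ and $d_1=0$. Every $j\ge2$ is a candidate, with $d_j=\varepsilon$. Let $E_j$ be the event that arm $1$ reaches $0.99T$ pulls while arm $j$ has at most $n$. Properties (i) and (ii) follow from (6).

On $D\setminus E_j$ we have $N_j(\tau_1)>n$. By (7), any two such events hold together with probability at least $1/4$. The base regret is therefore at least

$$\frac{n+1}T\Big(\frac58(m-1)(\varepsilon+\lambda_1)+\frac14\sum_{2\le i<j}\lambda_j\Big).$$

With $\Gamma=m\lambda_1+\sum_{2\le i<j}\lambda_j$, the worst-case regret is thus at least $c\min\{\varepsilon,(m\varepsilon+\Gamma)/(\varepsilon^2T)\}$. Optimizing $\varepsilon$ gives

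$$c\min\{1,\sqrt{m/T}+(\Gamma/T)^{1/3}\}.$$

If the fees are equal or $\lambda_1\ge\Lambda/4$, then $\Gamma\ge m\Lambda/4$ and we are done.

**Quadratic construction.** It remains to prove the bound $c\min\{1,(m\Lambda/T)^{1/3}\}$ when $\lambda_1<\Lambda/4$. Call arms $2,\dots,\lceil m/2\rceil$ *partners*, and let the remaining $\lfloor m/2\rfloor$ cheapest arms be the candidates.

The partners' fees sum to at least $\Lambda/4$. With $\gamma=4m/\Lambda$, the sum $\sum_p\lfloor\gamma\lambda_p\rfloor$ is therefore at least $m$ minus the number of partners. So we can assign each candidate $j$ a partner $p(j)$, with at most $\gamma\lambda_p$ candidates assigned to $p$.

For each candidate, put

$$a_j=\tfrac12\sqrt{1+2\lambda_j}\in[\tfrac12,\tfrac78],\qquad z_j=\frac{1-a_j}{a_j}\in[\tfrac17,1],\qquad c_j=4a_j-2-\lambda_j.$$

These satisfy the identity

$$\tfrac12(2a-1)^2+\lambda_j(1-a)-c_ja=2(a-a_j)^2.\tag{8}$$

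Taking $a=1/2$ shows that $c_j\le\lambda_j$. With orthonormal vectors $\mathbf e_0$ and $(\mathbf e_p)$, define the base instance by

$$\mu_1=0,\quad\mu_p=\frac{\mathbf e_0+\mathbf e_p}{\sqrt2},\quad\mu_j=-\frac{\mathbf e_0+z_j\mathbf e_{p(j)}}{\sqrt2},\qquad d_1=0,\quad d_p=\varepsilon,\quad d_j=\varepsilon-c_j.$$

For any $\alpha$, let $A$ and $B$ be the total weights of the candidates and the partners. We claim that

$$\tfrac12(A-B)^2+\sum_{j\text{ candidate}}\Big(-c_j\alpha_j+\sum_{i\text{ not a candidate}}\min\{\lambda_i\alpha_j,\lambda_j\alpha_i\}\Big)\ge0.\tag{9}$$

Since $\lambda_i\ge\lambda_j$, the inner sum is at least $\lambda_j\min\{\alpha_j,1-A\}$. If $A\le1/2$, this equals $\lambda_j\alpha_j\ge c_j\alpha_j$. If $A>1/2$, it is at least $\lambda_j\alpha_j(1-A)/A$, and $A-B\ge2A-1>0$. In that case, (9) follows by averaging (8) at $a=A$ with weights $\alpha_j/A$.

Combining (6) and (9), the base instance satisfies

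$$W+V\ge\tfrac34+\varepsilon(1-\hat\alpha_1)+\tfrac12\sum_p\Big(\hat\alpha_p-\sum_{j:\,p(j)=p}z_j\hat\alpha_j\Big)^2.\tag{10}$$

The same lower bound holds for $F$ at every weight vector, and arm $1$ alone attains $3/4$. This proves (i).

Now consider instance $j$, and write $p=p(j)$. By (8), the weights $\alpha_j=a_j$ and $\alpha_p=1-a_j$ give $V\le\frac34+\varepsilon-4\varepsilon a_j\le\frac34-\varepsilon$. Let

$$E_j=\{N_j(\tau_p)\le n,\ \hat\alpha_p\le0.01\}.$$

Because cancellation is final, this event uses only the first $n$ samples of arm $j$. Put $y=(z_j\hat\alpha_j-\hat\alpha_p)_+$, so that $\hat\alpha_j\le7(y+\hat\alpha_p)$. Subtracting $4\varepsilon\hat\alpha_j$ from (10) gives, on $E_j$,

$$W+V\ge\tfrac34+\tfrac12y^2-28\varepsilon y-0.28\varepsilon\ge\tfrac34-392\varepsilon^2-0.28\varepsilon\ge\tfrac34-\tfrac\varepsilon2.$$

This proves (ii).

Finally, we bound the base regret. Let $Y_p$ count the candidates $j$ assigned to $p$ for which $D\setminus E_j$ occurs. Each such candidate has $N_j(\tau_p)>n$. On $D$, the pair $\{1,j\}$ contributes at least $\lambda_j\hat\alpha_j\ge c_j\hat\alpha_j$ to (6), which cancels the negative terms. Keeping only the partner-candidate pairs among the rest, and using $\lambda_p\ge Y_p/\gamma$, we obtain

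$$TW\ge(n+1)\sum_p\lambda_p\sum_{q:\,\tau_q\le\tau_p}Y_q\ge\frac{n+1}{2\gamma}\Big(\sum_pY_p\Big)^2.$$

This also holds outside $D$, where every $Y_p$ is zero. By (7) and Jensen's inequality, the base regret is at least $cm\Lambda/(\varepsilon^2T)$. So the worst-case regret is at least $c\min\{\varepsilon,m\Lambda/(\varepsilon^2T)\}$. Take $\varepsilon=\min\{1,(m\Lambda/T)^{1/3}\}/2000$. ∎

### 8.4 Proof of Theorem 4

Constants in this subsection may depend on $\mathbf P$ and the fees. Let $\Pi$ be the set of orders that put the unused arms first, followed by $1,\dots,s$. Let $\alpha'$ denote $\alpha$ with all weight on unused arms moved to arm $s$. We begin with two lemmas.

**Lemma 1.**

*(a) If $F$ has a unique minimizer, the ratios $\alpha_i^*/\lambda_i$ of the used arms are distinct, their means $\mu_i$ are affinely independent, and (1) holds.*

*(b) For fixed $(\mu_i)$, almost every $(f_i)$ is regular.*

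*(c) If $\mathbf P$ is regular, there is $c_0>0$ such that the following holds for every instance with means $(\mu_i,f_i)$ close enough to those of $\mathbf P$. The instance is regular, with the same used arms and order. Moreover, if $F_\pi(\alpha)<V+c_0$, then $\pi\in\Pi$ and*

$$F_\pi(\alpha)-V\ge\max\big\{\|\mu(\alpha)-\mu(\alpha^*)\|^2,\ \|\mu(\alpha')-\mu(\alpha^*)\|^2\big\}.$$

*Proof.* (a) If $\pi$ is an optimal order for $\alpha^*$, then $\alpha^*$ minimizes $F_\pi$. So $\nabla F_\pi(\alpha^*)$ is constant on $[s]$, which is (1). A tie in the ratios would give two optimal orders that differ by swapping adjacent used arms $i,j$. Their gradients would differ by $\pm(\lambda_j,-\lambda_i)$ on these two coordinates, a contradiction. The optimal orders are thus exactly $\Pi$. For $\pi\in\Pi$ and $\alpha$ supported on $[s]$, (1) gives

$$F_\pi(\alpha)=V+\|\mu(\alpha)-\mu(\alpha^*)\|^2.\tag{11}$$

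Uniqueness now implies affine independence, so the linear system (1), with total weight one, is nonsingular.

(b) The value $V$ is concave in $(f_i)$, and every minimizer is a supergradient. Hence the minimizer is unique almost everywhere. Given the used arms and their order, (1) makes $\alpha^*$ an affine function of $f_1,\dots,f_s$. A zero derivative towards an unused arm $j$ then determines $f_j$. This excludes only finitely many hyperplanes.

(c) Regularity says that $\partial_jF_\pi(\alpha^*)>\partial_sF_\pi(\alpha^*)$ for $j>s$ and $\pi\in\Pi$. Choose an open $\ell_1$-ball $U$ in the simplex, centered at $\alpha^*$, such that these inequalities hold on its closure. By compactness, for some $c_0>0$ we have $F_\pi(\alpha)\ge V+2c_0$ unless $\pi\in\Pi$ and $\alpha\in U$.

Both facts survive small perturbations of the means, the second with $c_0$ in place of $2c_0$. The solution of (1) varies smoothly, so it stays in $U$ and stays positive on $[s]$. It satisfies the optimality conditions for every convex function $F_\pi$ with $\pi\in\Pi$, and hence minimizes $F$. These conditions give the first bound in the maximum.

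For $\alpha\in U$, the segment from $\alpha$ to $\alpha'$ lies in $U$, and $F_\pi$ strictly decreases along it unless $\alpha=\alpha'$. With (11), this gives the second bound and uniqueness. ∎

By (4) and Lemma 1(c), $\|\mu(\hat\alpha)-\mu(\alpha^*)\|^2\le CW$. Taking $u=\mu(\alpha^*)$ in (5) gives, uniformly near $\mathbf P$ and over all policies,

$$|R_T-\mathbb EW|\le C\sqrt{\mathbb EW/T}+1/T.\tag{12}$$

For $k<s$, define

$$\ell_k(\alpha)=\sum_{i\le k}\alpha_i\langle u_k,\mu_i-\mu_s\rangle.$$

This depends only on $\alpha_1,\dots,\alpha_k$, so its realized value is fixed once the first $k$ arms are cancelled. The vectors $u_k$ form an orthonormal basis of the span of the $\mu_i-\mu_s$ with $i<s$, and $u_k\perp\mu_i-\mu_s$ for $k<i\le s$. For any two probability vectors, therefore,

$$\|\mu(\alpha')-\mu(\tilde\alpha')\|^2=\sum_{k<s}\big(\ell_k(\alpha)-\ell_k(\tilde\alpha)\big)^2.\tag{13}$$

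**Lemma 2.** *Let $\tilde P_1,\dots,\tilde P_s$ have means $(\tilde\mu_j,\tilde f_j)$ within $\eta$ of $(\mu_j,f_j)$. Suppose $\alpha$ is supported on $[s]$, sums to one, is within $O(\eta)$ of $\alpha^*$, and satisfies (1) with these means for $j=k,\dots,s$. Then*

$$\ell_k(\alpha)-\ell_k(\alpha^*)=-\sum_{j\le s}\big(\mathbb E_{\tilde P_j}h_{kj}-\mathbb E_{P_j}h_{kj}\big)+O(\eta^2).$$

*Proof.* Multiply the $j$th expression in (1) by $w_{kj}/2$ and sum over $j$. The result is zero for both the perturbed and the original system. Subtracting one from the other and expanding gives

$$\langle u_k,\mu(\alpha)-\mu(\alpha^*)\rangle+\sum_j\alpha_j^*\langle u_k,\tilde\mu_j-\mu_j\rangle+\sum_jw_{kj}\Big(\langle\mu(\alpha^*),\tilde\mu_j-\mu_j\rangle+\frac{\tilde f_j-f_j}2\Big)=O(\eta^2).$$

This is the claim. ∎

**The identity in (2).** Fix $j$. Isotonic regression is a projection onto a convex cone, so $\sum_k(\sigma_{kj}^2-\lambda_k\rho_{kj})v_k\le0$ for every nondecreasing $v$. Taking $v_k=-1/\nu_k$ bounds the inner sum in (2) below by

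$$\sum_k\lambda_k(\nu_k+\rho_{kj}/\nu_k)\ge2\sum_k\lambda_k\sqrt{\rho_{kj}}.$$

On each level set of $k\mapsto\rho_{kj}$, the sums of $\sigma_{kj}^2$ and of $\lambda_k\rho_{kj}$ agree. Hence $\nu_k=\sqrt{\rho_{kj}}+\delta$ attains this bound to within $\Lambda\delta$, for every $\delta>0$.

**Upper bound.** Consider any instance in a small fixed neighborhood of $\mathbf P$, with its own $\alpha^*$, $\ell_k$, $h_{kj}$ and $C^*$. All estimates below are uniform over the neighborhood.

Apply (3) to $(\phi,f)$ and to its tensor square. With probability $1-O(T^{-2})$, the first and second empirical moments in step 1 have errors $O((\log T)^{-1/4})$. On this event, Lemma 1 shows that the algorithm finds the correct arms and order. The quantities $\alpha^*,u_k,w_{kj}$ are locally Lipschitz in the means, so $\hat\sigma_{kj}^2=\sigma_{kj}^2+O((\log T)^{-1/4})$.

Put $\nu_{kj}=\sqrt{\hat\rho_{kj}}+(\log T)^{-1/8}$. Replacing $\hat\sigma_{kj}^2$ by $\sigma_{kj}^2$ changes $\hat\sigma_{kj}^2/\nu_{kj}$ by $O((\log T)^{-1/8})$. The proof of (2), applied to the empirical instance, and continuity of isotonic regression then give

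$$\sum_{k<j}\big(\lambda_k\nu_{kj}+\sigma_{kj}^2/\nu_{kj}\big)\le C^*+o(1).\tag{14}$$

By (3) again, with probability $1-O(T^{-2})$, all the fresh empirical means used in step 3 have errors at most $\eta=T^{-1/5}$. Each stage solves a nonsingular system whose unperturbed solution is $\alpha^*$. By induction on $k$, its solution is within $O(\eta)$ of $\alpha^*$. All instructions are therefore feasible for large $T$.

Later stages do not change $\ell_k$. So Lemma 2 gives

$$\ell_k(\hat\alpha)-\ell_k(\alpha^*)=-\xi_k+O(T^{-2/5}),$$

where $\xi_k$ is the sum over $j\le s$ of the centered averages of $h_{kj}$ on the first $n_{kj}$ fresh samples of arm $j$. Conditionally on step 1, these sample sizes are fixed, and

$$\mathbb E[\xi_k^2\mid\text{step 1}]=\sum_{j>k}\sigma_{kj}^2/n_{kj}+O(T^{-3/4}).$$

On the two good events, (4), (11) and (13) give

$$W=\sum_{k<s}\big(\ell_k(\hat\alpha)-\ell_k(\alpha^*)\big)^2+\frac1T\sum_{k<j\le s}\lambda_kn_{kj}+O\Big(\frac{\log^2T}T\Big).$$

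Since $W$ is bounded, (14) yields $\mathbb EW\le(C^*+o(1))/\sqrt T$. If $s=1$, the sums are empty and $\mathbb EW=O(\log^2T/T)$. Both upper bounds follow from (12) and the continuity of $C^*$ in total variation.

**Lower bound.** Now $\ell_k$, $h_{kj}$ and $\sigma_{kj}$ refer to the center $\mathbf P$. If $C^*=0$, the claim follows from (12) and $W\ge0$, so assume $C^*>0$.

Let $\theta=(\theta_{kj})_{k<j\le s}$ range over the cube $\Theta$ with sides $[-r,r]$, for small $r$. Give arm $j\le s$ the following density with respect to $P_j$:

$$q_{j,\theta}=1+\sum_{k<j}\theta_{kj}\big(h_{kj}-\mathbb E_{P_j}h_{kj}\big).$$

These instances lie in $\mathcal B_{Cr}$. Let $\psi_k(\theta)=\ell_k(\alpha^*(\theta))$. This function is smooth, and Lemma 2 gives

$$\partial\psi_k/\partial\theta_{kj}=-\sigma_{kj}^2+O(r).\tag{15}$$

*Step 1: turning a policy into estimators.* Fix a policy and $T\ge1/r$. Define

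$$t_k=\max_{i\le k}\tau_i,\qquad n_{kj}=\min\{N_j(t_k),\lceil rT\rceil\}.$$

Then $n_{kj}$ is nondecreasing in $k$. Let $\zeta_k$ be the earlier of $t_k$ and the first time that an arm in $\{k+1,\dots,s\}$ has $\lceil rT\rceil$ pulls. This is a stopping time, and $N_j(\zeta_k)\le n_{kj}$ for $k<j\le s$.

If $\zeta_k=t_k$, let $\hat\psi_k$ be the point of the interval $\psi_k(\Theta)$ nearest to $\ell_k(\hat\alpha)$. Otherwise let $\hat\psi_k=\psi_k(0)$. This estimator is determined at time $\zeta_k$, and its error is always $O(r)$. We claim that on every sample path

$$X:=\sum_{k<s}\big(\hat\psi_k-\psi_k(\theta)\big)^2+\frac1T\sum_{k<j\le s}\lambda_kn_{kj}\le(1+Cr)W.\tag{16}$$

Since $X=O(r)$, this holds when $W\ge c_0$. Otherwise, Lemma 1(c) gives $\pi\in\Pi$, so $t_k=\tau_k$. By affine independence, squared distances between mixtures supported on $[s]$ change by a factor $1+O(r)$ under the perturbation. Thus (4), Lemma 1(c) and (13) give

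$$W\ge(1-Cr)\sum_{k<s}\big(\ell_k(\hat\alpha)-\psi_k(\theta)\big)^2+\frac1T\sum_{k<j\le s}\lambda_kN_j(\tau_k).\tag{17}$$

This accounts for all terms of $X$ except the squared errors at stages with $\zeta_k<t_k$. If such a stage exists, (17) gives $W\ge r\min_i\lambda_i$. Those squared errors then total $O(r^2)=O(r)W$, which proves (16).

*Step 2: the information bound.* Give the coordinates of $\theta$ independent cosine-squared priors on $[-r,r]$. Each vanishes at the endpoints and has Fisher information at most $10/r^2$. Expectations now include the prior.

Let $b=10/(r^2\sigma_{\min}^2)$, where $\sigma_{\min}$ is the smallest nonzero $\sigma_{kj}$ with $k<j$. Fix $k$, and for $j>k$ set $v_j=1/(\mathbb En_{kj}+b)$ if $\sigma_{kj}>0$, and $v_j=0$ otherwise. Put $\partial_v=\sum_jv_j\,\partial/\partial\theta_{kj}$ and $\Sigma_k=\sum_jv_j\sigma_{kj}^2$.

Let $Z$ be $\partial_v$ applied to the log joint density of $\theta$ and the history up to $\zeta_k$. Integration by parts and (15) give

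$$\big|\mathbb E[(\hat\psi_k-\psi_k)Z]\big|=|\mathbb E\,\partial_v\psi_k|\ge(1-Cr)\Sigma_k.$$

The variable $Z$ is the prior score plus a stopped martingale. A pull of arm $j$ adds a centered increment of variance at most $(1+Cr)v_j^2\sigma_{kj}^2$. Hence

$$\mathbb EZ^2\le\sum_jv_j^2\Big(\frac{10}{r^2}+(1+Cr)\sigma_{kj}^2\,\mathbb En_{kj}\Big)\le(1+Cr)\Sigma_k.$$

By Cauchy-Schwarz, $\mathbb E(\hat\psi_k-\psi_k)^2\ge(1-Cr)\Sigma_k$.

*Step 3: summing over stages.* The numbers $\nu_{kj}=(\mathbb En_{kj}+b)/\sqrt T$ are positive and nondecreasing in $k$, so they are feasible in (2). Therefore

$$\mathbb EX\ge(1-Cr)\frac{C^*}{\sqrt T}-\frac{Cb}T.$$

By (12), $R_T\ge(1-r)\mathbb E_\theta W-C/(rT)$ for each $\theta$. Average this over the prior and apply (16). Letting $T\to\infty$ and then $r\to0$ proves the lower bound. ∎

### 8.5 Proof of Proposition 5

Last-pull billing does not increase the cost of any of our algorithms, so all upper bounds persist. Equations (4), (5), (6), (12) and (17) do not require the $\tau_i$ to be stopping times. Neither does the linear construction in Appendix 8.3. This gives Theorem 1, and Theorem 3 for equal fees.

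For the local lower bound, fix $k<j$ with $\sigma=\sigma_{kj}>0$, and let $n=\lceil\sigma\sqrt{T/\lambda_k}\rceil$. Compare $\theta=0$ with the instance whose only nonzero coordinate is $\theta_{kj}=1/(4\sigma\sqrt n)$. By (15), their values of $\psi_k$ differ by $(1+o(1))\sigma/(4\sqrt n)$.

Let $\zeta$ be the time of the $n$th pull of arm $j$, or $T$ if there is none. Put $Y=\ell_k(N(\zeta)/T)$. This statistic uses at most $n$ samples of arm $j$, whose total divergence is at most $n\theta_{kj}^2\sigma^2=1/16$. Its two laws are thus within total variation distance $1/4$. For large $T$, under one of the two instances,

$$\mathbb P\big(|Y-\psi_k|\ge\sigma/(10\sqrt n)\big)\ge3/8.$$

If $W<\min\{c_0,\lambda_kn/T\}$, then $\pi\in\Pi$, and (17) shows that arms $1,\dots,k$ are finished by time $\zeta$. In that case $Y=\ell_k(\hat\alpha)$. For large $T$, (17) therefore gives

$$W\ge\min\big\{c_0,\ \lambda_kn/T,\ \tfrac12(Y-\psi_k)^2\big\}.$$

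Hence $\mathbb EW\ge c\,\sigma\sqrt{\lambda_k/T}$ under one of the two instances, and (12) completes the proof. ∎
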